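\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator*{\avg}{avg}
\DeclareMathOperator{\Tr}{Tr}
\def\cI{\mathcal{I}}
\def\cD{\mathcal{D}}
\def\cE{\mathcal{E}}
\def\bx{\mathbf{x}}
\def\one{\mathbf{1}}
\def\bth{\boldsymbol{\theta}}
\def\fprod#1{\left\langle#1\right\rangle}

\begin{document}
\title{\Large\bfseries On the Infill Limit of Sparse Precision Matrix Selection for Gaussian Random Field Models:\\ A Random Walk Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Sparse Precision matrix Selection (SPS) method fits a Gaussian Random Field by solving a graphical lasso problem with distance weights and then matching a covariance function to the inverse of the solution. We determine its limit when $n$ locations fill a grid in a cube of dimension $d\geq2$. For smooth fields observed $N$ times, and the prescribed penalty $\alpha\propto\sqrt{\log n/N}$, SPS is consistent if $N\gg n^{2/d}\log n$ and inconsistent if $\log n\lesssim N\ll n^{2/d}\log n$. In the second case the fitted covariance tends to a constant that does not depend on the true correlation function, and this constant undergoes a phase transition. For $d\geq3$ it equals $\big(\theta_v^*-\alpha\frac{1+p_d}{1-p_d}\big)_+$, where $\theta_v^*$ is the variance of the field and $p_d$ is P\'olya's return probability. For $d=2$ the transition occurs at a penalty of order $1/\log n$, and we identify the exact constant.
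\end{abstract}

\noindent{\small\textbf{\textit{Keywords---}} Covariance Selection, Infill Asymptotics, Gaussian Markov Random Fields, Spherical Model, Spatial Statistics.}

\section{Introduction}

The SPS method of Davanloo Tajbakhsh, Aybat and Del Castillo \cite{SPS} estimates the covariance parameters of a Gaussian Random Field (GRF) in two stages. STAGE-I fits a sparse precision matrix, penalizing each entry in proportion to the distance between its two locations. STAGE-II fits a parametric covariance to the \emph{inverse} of that matrix. Part of the motivation in \cite{SPS} is that precision matrices look sparser as the locations become denser in a fixed domain. However, the guarantees in \cite{SPS,GSPS} concern a fixed set of locations. This leaves a basic question: \emph{as the locations become dense, which covariance does STAGE-I pass to STAGE-II?}

We answer this question on a grid. If the penalty satisfies $\alpha n^{1/d}\to0$, the answer is the true covariance, for an elementary reason. Our main result, Theorem~\ref{thm:main}, shows that if $\alpha n^{1/d}\to\infty$ the answer is the \emph{constant} function $(\theta_v^*-\tau)_+$, where
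\begin{equation}\label{eq:tau}
\tau\triangleq\lim\kappa_d\,\alpha\quad(d\geq3),\qquad \tau\triangleq\lim\kappa_2\,\alpha\log n\quad(d=2),
\end{equation}
and the constants $\kappa_d$ are given in \eqref{eq:kappa}. Hence SPS has three phases. It recovers the truth, or it reports an infinite range, or it reports no spatial correlation at all. The boundary between the last two phases is determined by the recurrence properties of a random walk. The limit theorem behind this result is deterministic, and it also applies to a single realization (Corollary~\ref{cor:fixedN}).

\subsection*{Preliminaries}

Let $d\geq2$, $\cI=\{1,\dots,m\}^d$, $n=m^d$, and $\bx_i=i/m$ for $i\in\cI$. We observe $N$ independent realizations $y^{(1)},\dots,y^{(N)}$ of a zero-mean GRF with covariance $\theta_v^*\,r(|\bx-\bx'|/\theta_\rho^*)$. As in Section~4.2 of \cite{SPS}, the nugget is $\theta_0^*=0$. Let $S_{ij}=N^{-1}\sum_k y^{(k)}(\bx_i)y^{(k)}(\bx_j)$. The weights in Section~3.1 of \cite{SPS} are distances divided by the smallest distance, so on the grid $G_{ij}=\max\{1,|i-j|\}$. With no prior eigenvalue bounds, the two stages are
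\begin{align}
\hat P&=\argmin_{P\succ0}\ \Tr(SP)-\log\det P+\alpha\sum_{i,j}G_{ij}|P_{ij}|,\qquad \hat C=\hat P^{-1},\label{eq:stage1}\\
\hat\bth&\in\argmin_{\bth}\ \sum_{i,j}\big(\theta_v\,r(|\bx_i-\bx_j|/\theta_\rho)+\theta_0\delta_{ij}-\hat C_{ij}\big)^2.\label{eq:stage2}
\end{align}
Here $\theta_v,\theta_0\geq0$. We allow the limiting values $\theta_\rho\in\{0,\infty\}$, so a minimizer exists. The solution of \eqref{eq:stage1} is characterized by
\begin{equation}\label{eq:kkt}
|\hat C_{ij}-S_{ij}|\leq\alpha G_{ij},\qquad \hat C_{ij}=S_{ij}+\alpha G_{ij}\,\mathrm{sgn}(\hat P_{ij})\ \text{ if }\hat P_{ij}\neq0 .
\end{equation}
We identify $\hat C$ with the step function $(\bx,\bx')\mapsto\hat C_{\lceil m\bx\rceil,\lceil m\bx'\rceil}$.

Let $p_d$ be the probability that simple random walk on $\mathbb Z^d$ returns to its starting point; $p_3=0.3405\ldots$ \cite{Watson}. Write $\fprod{\cdot}$ for the average over $\xi\in[-\pi,\pi]^d$. For $d=2$, put $\chi_k=1-\cos\xi_k$, $\zeta=\chi_1\chi_2/(\chi_1+\chi_2)$ and $\beta=(3-\sqrt2)/4$. The Appendix shows that $\fprod{(\zeta-\beta)/(1-\sigma\zeta)}=0$ has a unique root $\sigma\in(0,1)$. Define
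\begin{equation}\label{eq:kappa}
\kappa_d\triangleq\frac{1+p_d}{1-p_d}\quad(d\geq3),\qquad \kappa_2\triangleq\frac2\pi(1-\sigma\beta).
\end{equation}

The closest earlier work falls into four classes.
\textbf{1)} \emph{Error bounds.} Building on \cite{Rothman}, the papers \cite{SPS,GSPS} give a sufficient $N$ that contains the factor $\|G\|_F^2\asymp n^{2+2/d}$ and the fourth power of the condition number of the true covariance matrix. They give no necessary condition. Distance weights are also used in \cite{Krock}.
\textbf{2)} \emph{Maximum entropy spectra.} For stationary lattice fields with finitely many prescribed covariances, the entropy maximizer can have a singular spectral part if $d\geq3$, but not if $d\leq2$ \cite{Kunsch,Lang,Ringh}. This is the mechanism behind our transition. Those results concern translation invariant problems with a fixed set of lags. In \eqref{eq:stage1} there is no translation invariance, the active lags are unknown, and the penalty may vanish.
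\textbf{3)} \emph{The spherical model.} The same mechanism is the condensation found by Berlin and Kac \cite{BK}; see \cite{Knops} for the version with one constraint per site. Our planar upper bound is an argument of Mermin--Wagner type \cite{MW}. In these models the couplings are given, whereas here they solve an optimization problem.
\textbf{4)} \emph{Sign-constrained estimation.} The one-sided problem in Lemma~\ref{lem:sign} is the one studied in \cite{SH,LUZ}.

Section~\ref{sec:motivation} explains the result informally. Section~\ref{sec:structure} describes the STAGE-I solution and an explicit reference solution. Section~\ref{sec:analysis} proves the limit theorems, Section~\ref{sec:penalty} translates them into sample sizes, and Section~\ref{sec:conclusions} lists what remains open.

\section{Motivation for the infill analysis}\label{sec:motivation}

Three remarks guide the analysis. The proofs do not depend on them.

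\noindent\textbf{a) first motivation:} By duality \cite{Banerjee}, $\hat C$ maximizes $\log\det C$ subject to $|C_{ij}-S_{ij}|\leq\alpha G_{ij}$. These constraints are void beyond order $1/\alpha$ grid steps. If $\alpha m\to\infty$, almost every entry used by STAGE-II is therefore an extrapolation from a region in which $S$ is nearly a constant $s$.

\noindent\textbf{b) second motivation:} In such a region, the correlation between neighbors must be at least $(s-\alpha)/(s+\alpha)$. The correlations of a nearest-neighbor Markov field are hitting probabilities of a killed random walk, and between neighbors they cannot exceed $p_d$. Any excess must come from a random level shared by distant sites. An excess occurs exactly when $s>\kappa_d\alpha$, for $d\geq3$.

\noindent\textbf{c) third motivation:} Comparing entropies per site cannot show that this level is shared across the whole domain, because cutting all couplings across a hyperplane affects only a vanishing fraction of the sites. We instead prove an estimate, valid in every interior cube, which leaves too few defective couplings to form a cut.

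\section{The structure of the STAGE-I solution}\label{sec:structure}

Until Section~\ref{sec:hyper}, $S=S_n\succeq0$ is deterministic and satisfies the following condition.

\smallskip
\noindent\textbf{Condition (H).} \emph{We have $\alpha\to\alpha_\infty<\infty$ and $\alpha m\to\infty$. There is a continuous function $s$ on $[0,1]^d$ with $\min s+\alpha_\infty>0$ such that}
\[
\max_i|S_{ii}-s(\bx_i)|\to0,\qquad \varepsilon\triangleq\alpha^{-2}\max_{|i-j|=1}|S_{ii}-S_{ij}|\to0 .
\]

We write $P,C$ for $\hat P,\hat C$. All statements are for large $n$. The letter $K$ and the symbol $\lesssim$ refer to constants that do not depend on $n$ or on the sites. Let $\Gamma_{ij}=S_{ii}+S_{jj}-2S_{ij}$. Since $\sqrt\Gamma$ is a bounded pseudometric, summing along lattice paths gives
\begin{equation}\label{eq:smooth}
\Gamma_{ij}\lesssim\varepsilon\alpha^2|i-j|^2,\qquad |S_{ii}-S_{jj}|\lesssim\varepsilon\alpha^2|i-j|,\qquad \Gamma_{ij}+|S_{ii}-S_{ij}|\lesssim\sqrt\varepsilon\,\alpha|i-j| .
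\end{equation}

\subsection{Sign pattern and bandwidth}

\begin{lemma}\label{lem:sign}
Under (H), $P_{ij}\leq0$ for $i\neq j$, and
\begin{equation}\label{eq:path}
C_{ij}\geq0,\qquad C_{ij}C_{kk}\geq C_{ik}C_{kj}\qquad\text{for all }i,j,k .
\end{equation}
Moreover, $\sum_j|P_{ij}|\lesssim1/\alpha$, $C\succeq(\alpha/K)I$, and $P_{ij}=0$ if $|i-j|>K\alpha^{-1/2}$.
\end{lemma}

\begin{proof}
For the moment, let $C=P^{-1}$ maximize $\log\det C$ subject only to $C_{ii}=S_{ii}+\alpha$ and $C_{ij}\geq S_{ij}-\alpha|i-j|$. The matrix $S+\alpha I$ is feasible. The optimality conditions give $P_{ij}\leq0$ for $i\neq j$, and the constraint is active if $P_{ij}<0$. A positive definite matrix with nonpositive off-diagonal entries has a nonnegative inverse. Applying this to $P$, and to $P$ with row and column $k$ deleted, gives \eqref{eq:path}.

Fix $i$. For $j,k\neq i$ let $c_j=|P_{ij}|$ and $C'_{jk}=C_{jk}-C_{ij}C_{ik}/C_{ii}\geq0$. By the Schur complement formula, $c^\top C'c\leq P_{ii}$. If $c_k>0$, then $C_{ik}=S_{ik}-\alpha|i-k|\leq C_{ii}$ by \eqref{eq:smooth}. For each $l\geq0$, split $\{j:c_j>0,\ 2^l\leq|i-j|<2^{l+1}\}$ into $O(1)$ cells of diameter at most $2^{l-1}$. For $j,k$ in one cell,
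\[
C'_{jk}\geq C_{jk}-C_{ij}\geq\alpha\big(|i-j|-|j-k|\big)-|S_{jk}-S_{ij}|\geq\alpha2^{l-2}.
\]
Hence $\sum_{A}\alpha2^{l(A)}(\sum_{j\in A}c_j)^2\lesssim P_{ii}$, where $A$ runs over the cells. Cauchy--Schwarz gives $(\sum_jc_j)^2\lesssim P_{ii}/\alpha$. Also, $(PC)_{ii}=1$ gives $P_{ii}\leq1/\alpha+\sum_jc_j$. Therefore $\sum_j|P_{ij}|\lesssim1/\alpha$ and $C\succeq(\alpha/K)I$. For $i\neq j$ it follows from \eqref{eq:smooth} that
\[
C_{ij}\leq\tfrac12(C_{ii}+C_{jj})-\alpha/K=S_{ij}+\tfrac12\Gamma_{ij}+\alpha-\alpha/K\leq S_{ij}+\alpha|i-j| .
\]
Thus \eqref{eq:kkt} holds, and $P=\hat P$.

Finally, suppose $P_{ij}<0$ and let $\ell=|i-j|$. Then $\alpha\ell\leq S_{ij}\lesssim1$. Let $k$ be a site nearest to $(i+j)/2$, and put $w=S_{kk}-\alpha\ell/2$ and $E=K(\alpha+\varepsilon\alpha^2\ell^2)$. By \eqref{eq:smooth},
\[
0\leq C_{ij}\leq w+E-\alpha\ell/2,\qquad C_{kk}\leq w+E+\alpha\ell/2,\qquad C_{ik},C_{kj}\geq w-E .
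\]
If $w\geq E$, then \eqref{eq:path} gives $\alpha^2\ell^2/4\leq4wE$. If $w<E$, the first inequality gives $\alpha\ell\leq4E$. In both cases $\alpha^2\ell^2\lesssim E$, so $\ell^2\lesssim1/\alpha$.
\end{proof}

We call $u=C\mu$ a \emph{potential} if $\mu\geq0$. Expanding the quadratic form gives the usual ground state representation: for any vector $g$, with entrywise product $ug$,
\begin{equation}\label{eq:gs}
(ug)^\top P(ug)=\cE_u(g)+\sum_j\mu_ju_jg_j^2,\qquad \cE_u(g)\triangleq\tfrac12\sum_{j,k}|P_{jk}|u_ju_k(g_j-g_k)^2 .
\end{equation}

\subsection{A reference solution on the infinite lattice}

The next lemma solves the one-sided problem when every entry of $S$ equals a number $s_0\geq0$ with $s_0+\alpha\asymp1$. Put $v=(s_0-\kappa_d\alpha)_+$ if $d\geq3$. If $d=2$, assume $\alpha\to0$ and put $v=s_0$. A \emph{bond} is a pair of sites at distance $1$ if $d\geq3$, and at distance $1$ or $\sqrt2$ if $d=2$. The proof is in the Appendix.

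\begin{lemma}\label{lem:ref}
There are symmetric matrices $P^\circ_{ij}=P^\circ(i-j)$ and $C^\circ_{ij}=C^\circ(i-j)$ on $\mathbb Z^d$, with $P^\circ C^\circ=I$, that have the following properties.
\begin{enumerate}
\item[(i)] Off the diagonal, $P^\circ$ is nonpositive and supported on bonds. Its Fourier symbol $\omega$ satisfies $|\xi|^2\lesssim\alpha\,\omega(\xi)\lesssim1$, and $C^\circ(z)=s_0+\alpha-\fprod{(1-\cos z\cdot\xi)/\omega}$. If $v>0$, then $P^\circ\one=0$, and $\alpha P^\circ$ depends only on $d$ and is nonzero on all bonds.
\item[(ii)] For $z\neq0$, the slack $\Delta(z)\triangleq C^\circ(z)-s_0+\alpha|z|$ is nonnegative. It vanishes if $P^\circ(z)\neq0$, and it is at least $\alpha|z|/2$ if $|z|\geq K$.
\item[(iii)] If $d\geq3$, then $C^\circ\succeq(\alpha/K)I+\frac v2\one\one^\top$, and $C^\circ(z)-v\to0$ as $|z|\to\infty$, uniformly in $s_0$ and $\alpha$. If $d=2$, the same matrix inequality holds, and $C^\circ_{ij}=v+o(1)$, on squares of side $R\to\infty$ with $\alpha\log R\to0$.
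\item[(iv)] If $d=2$, then $\omega(\xi)\sim|\xi|^2/(4\pi\kappa_2\alpha)$ as $\xi\to0$, and $C^\circ(z)=\mathrm{const}-2\kappa_2\alpha\log|z|+O(\alpha|z|^{-2})$.
\end{enumerate}
\end{lemma}

\section{Statistical analysis under infill sampling}\label{sec:analysis}

\subsection{The fitted precision matrix}

Call a length $L=L_n$ \emph{admissible} if $\alpha L\to\infty$, $L/m\to0$, $\varepsilon_L\triangleq\varepsilon(\alpha L)^3\to0$ and, when $d=2$, $\alpha\log L\to0$. The next proof combines the IMS localization formula \cite{CFKS} with the optimality conditions. Part (d) is an analogue of Moser's logarithmic estimate \cite{Moser}.

\begin{lemma}\label{lem:local}
Assume (H). Let $Q$ be a cube of admissible side $L$ whose distance from the boundary of $\cI$, divided by $L$, tends to infinity. Let $o\in Q$, and take the reference solution with $s_0=S_{oo}$. Then:
\begin{enumerate}
\item[(a)] $T(Q)\triangleq L^{-d}\sum_{i\in Q}\sum_j|P_{ij}||i-j|^2\lesssim1/\alpha$;
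\item[(b)] $\sum_{i\in Q}\sum_j(P_{ij}-P^\circ_{ij})^2\lesssim L^{d-2}/\alpha^3$;
\item[(c)] $\sum_{i:\,i,i+z\in Q}\big(C_{i,i+z}-C^\circ(z)\big)^2\lesssim L^{d-2}|z|^2$ for $z\neq0$;
\item[(d)] if $v\gtrsim1$, then $\sum_{i,j\in Q}|P_{ij}|(\log u_i-\log u_j)^2\lesssim L^{d-2}/\alpha$ for every potential $u>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $t_i=(C_{oo}/C_{ii})^{1/2}$, $\tilde C_{ij}=t_it_jC_{ij}$ and $\tilde P=\tilde C^{-1}$. Then $\tilde C$ and $C^\circ$ have the same diagonal. Within distance $O(L)$ of $o$, \eqref{eq:smooth} gives $|t_i-1|\lesssim\varepsilon\alpha^2L=o(1/L)$. Also $S_{ij}+\alpha=(C_{ii}C_{jj})^{1/2}+O(\Gamma_{ij})$. Hence, for $i\neq j$ in this region,
\begin{equation}\label{eq:barrier}
\tilde C_{ij}\geq t_it_j(S_{ij}-\alpha|i-j|)=s_0-\alpha|i-j|+O\big(\varepsilon_L|i-j|^2/L^2\big),
\end{equation}
with equality if $\tilde P_{ij}\neq0$.

Let $\eta\geq0$ be supported within distance $O(L)$ of $o$. Viewing $\eta$ as a diagonal matrix, define
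\[
Y=\tilde P\eta-\eta P^\circ,\qquad X=\tilde C^{1/2}Y(C^\circ)^{1/2},\qquad \cD(\eta)=\|X\|_F^2 .
\]
Here $C^\circ$ is restricted to a cube of side $O(L)$ that contains the support of $\eta$ and its neighbors. Expanding the square,
$\cD(\eta)=\Tr(\eta\tilde P\eta C^\circ)+\Tr(\eta P^\circ\eta\tilde C)-2\Tr\eta^2$.
Since $\sum_j\tilde P_{ij}\tilde C_{ij}=\sum_jP^\circ_{ij}C^\circ_{ij}=1$, this becomes
\[
\cD(\eta)=\sum_{i,j}\eta_i\eta_j(\tilde P-P^\circ)_{ij}(C^\circ-\tilde C)_{ij}-\tfrac12\sum_{i,j}(\eta_i-\eta_j)^2\big(\tilde P_{ij}\tilde C_{ij}+P^\circ_{ij}C^\circ_{ij}\big).
\]
The diagonal terms vanish. Up to the error in \eqref{eq:barrier}, $(C^\circ-\tilde C)_{ij}$ equals $\Delta(i-j)$ where $\tilde P_{ij}<0$, and it is nonpositive where $P^\circ_{ij}<0$. Therefore
\begin{equation}\label{eq:key}
\cD(\eta)+\sum_{i\neq j}\eta_i\eta_j|\tilde P_{ij}|\Delta(i-j)\lesssim\sum_{i\neq j}\big(|\tilde P_{ij}|+|P^\circ_{ij}|\big)\Big[(\eta_i-\eta_j)^2+\varepsilon_L\eta_i\eta_j\frac{|i-j|^2}{L^2}\Big].
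\end{equation}

Take $\eta=1$ on the concentric cube $2Q$ and $\eta=0$ outside $3Q$, with Lipschitz constant $O(1/L)$. The bandwidth of $P$ is $O(\alpha^{-1/2})=o(L)$, and $\Delta(z)\gtrsim\alpha^{3/2}|z|^2$ for $K\leq|z|\lesssim\alpha^{-1/2}$. Thus \eqref{eq:key} gives
\[
T(Q)\lesssim\alpha^{-1}+\alpha^{-3/2}L^{-2}\big(T(4Q)+\alpha^{-1}\big)\lesssim\alpha^{-1}+\alpha^{1/2}T(4Q).
\]
Lemma~\ref{lem:sign} gives $T(16Q)\lesssim\alpha^{-2}$, so two applications prove (a). Inserting (a) into \eqref{eq:key} yields $\cD(\eta)\lesssim L^{d-2}/\alpha$.

Since $t_i=1+o(1/L)$, it suffices to prove (b)--(d) with $\tilde P$, $\tilde C$ and $t_iu_i$ in place of $P$, $C$ and $u_i$. Part (b) follows from $\cD(\eta)\gtrsim\alpha^2\|Y\|_F^2$. For (c), note that $\tilde CYC^\circ=\eta C^\circ-\tilde C\eta$. If $\eta_i=\eta_j=1$, then $(C^\circ-\tilde C)_{ij}=e_i^\top\tilde CYC^\circ(e_j-e_i)$, and so
\begin{equation}\label{eq:entry}
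(C^\circ-\tilde C)_{ij}^2\lesssim\big\|X(C^\circ)^{1/2}(e_j-e_i)\big\|^2 .
\end{equation}
The Gram matrix of the vectors $(C^\circ)^{1/2}(e_{i+z}-e_i)$ is Toeplitz with symbol $2(1-\cos z\cdot\xi)/\omega(\xi)$. Its norm is thus $O(\alpha|z|^2)$, and summing \eqref{eq:entry} over $i$ proves (c).

For (d), $Y\one=\tilde P\eta\one$, so Lemma~\ref{lem:ref}(iii) gives $\cD(\eta)\gtrsim\sum_{i,j}\eta_i\eta_j\tilde P_{ij}$. Apply \eqref{eq:gs} with $g_i=\eta_i/(t_iu_i)$, and use $ab(1/a-1/b)^2\geq(\log a-\log b)^2$.
\end{proof}

\subsection{The fitted covariance matrix}

For $A\subseteq\cI$, let $\mu_A$ denote the uniform probability vector on $A$.

\begin{theorem}\label{thm:transient}
Assume (H), and suppose that $d\geq3$, or that $d=2$ and $\tau=0$. Let $\psi=\sqrt{(s-\tau)_+}$. Let $\Omega$ be the set of pairs $(\bx,\bx')$ such that either $\psi(\bx)\psi(\bx')=0$, or both points lie in the same connected component of $\{\psi>0\}\cap(0,1)^d$. Then
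\[
\hat C(\bx,\bx')\to\psi(\bx)\psi(\bx')\qquad\text{in }L^2(\Omega).
\]
\end{theorem}

\begin{proof}
The entries of $C$ are bounded, so $L^1$ convergence suffices. Let the integer $\lambda$ tend to infinity so slowly that $L=\lceil\lambda/\alpha\rceil$ and $\lambda L$ are admissible. Tile $\cI$ by \emph{blocks} of side $L$, discarding a boundary layer of width $o(m)$. Put $M_{QQ'}=\mu_Q^\top C\mu_{Q'}$, and let $\psi_Q$ be the value of $\psi$ at the center of $Q$.

\emph{Step 1: typical blocks.} Apply Lemma~\ref{lem:local}(c) on cubes of side $\lambda L$ with $|z|\lesssim L$, and use Lemma~\ref{lem:ref}(iii). For some $\epsilon_n\to0$, all but a vanishing fraction of the blocks satisfy
\[
\avg_{i,j\in Q}|C_{ij}-\psi_Q^2|\leq\epsilon_n .
\]
Call these blocks typical. If $w$ is supported on a typical block $Q$, sums to zero, and has $|w_i|\leq2/|Q|$, then $w^\top Cw\leq4\epsilon_n$. By Cauchy--Schwarz, $|w^\top C\mu|\lesssim\sqrt{\epsilon_n}$ for every probability vector $\mu$. Taking $w$ to be a centered vector of signs, divided by $|Q|$, gives
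\begin{equation}\label{eq:flat}
\avg_{i\in Q}\big|(C\mu)_i-\mu_Q^\top C\mu\big|\lesssim\sqrt{\epsilon_n}.
\end{equation}
Using \eqref{eq:flat} in each index shows that $\avg_{Q\times Q'}|C_{ij}-M_{QQ'}|\to0$ for typical $Q,Q'$. Since $M_{QQ}=\psi_Q^2+o(1)$ and $M_{QQ'}^2\leq M_{QQ}M_{Q'Q'}$, this settles the pairs with $\psi(\bx)\psi(\bx')=0$.

Each component of $\{\psi>0\}\cap(0,1)^d$ is exhausted by connected finite unions of open cubes with closure in that component. Fix such a union, and from now on consider only blocks that meet it. On these blocks $v\gtrsim1$. It remains to show that $M_{QQ'}=\psi_Q\psi_{Q'}+o(1)$ for typical $Q,Q'$.

\emph{Step 2: an inequality for block medians.} Write $\bar g_Q$ for a median of $g$ on $Q$. Let $Q,Q'$ be equal or share a face; they need not be typical. Choose independent uniform sites in $Q$ and $Q'$. Join them by the path $\gamma$ that adjusts one coordinate at a time. It has length $O(L)$ and uses any given bond with probability at most $L^{1-d}$.

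Call a bond weak if $|P_{ij}|<|P^\circ_{ij}|/2$. By Lemma~\ref{lem:local}(b), $Q\cup Q'$ contains $O(L^{d-2}/\alpha)$ weak bonds, so $\gamma$ meets one with probability $O(1/(\alpha L))=o(1)$. Let $u>0$ be a potential. By Cauchy--Schwarz and Lemma~\ref{lem:local}(d), on the event that $\gamma$ has no weak bond, the squared oscillation of $\log u$ along $\gamma$ has expectation $O(1)$. The case $Q=Q'$ controls the deviation of $\log u$ at the starting point from its median. Consequently, for every fixed $A>0$,
\begin{equation}\label{eq:bmo}
\Pr\Big(\max_{j\in\gamma}|\log(u_j/\bar u_Q)|>A\Big)\lesssim A^{-2}+o(1).
\end{equation}

Now fix $u=C\mu_\cI>0$, and let $u_0=\min_Q\bar u_Q$. With probability at least $7/8$, $\gamma$ has no weak bond and $u\gtrsim u_0$ along it. For any $g$, the values of $g$ at the ends of $\gamma$ differ by at least $|\bar g_Q-\bar g_{Q'}|$ with probability at least $1/4$. Hence
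\[
(\bar g_Q-\bar g_{Q'})^2\lesssim\frac{\alpha L^{2-d}}{u_0^2}\sum_{j,k\in Q\cup Q'}|P_{jk}|u_ju_k(g_j-g_k)^2 .
\]
The effective resistance between two vertices of a cubical grid is $O(1)$ if $d\geq3$ and $O(\log n)$ if $d=2$ \cite{Chandra}. The same bounds hold for our graph of blocks, which is a connected union of boundedly many such grids. Summing over adjacent blocks, we obtain for \emph{all} $Q,Q'$
\begin{equation}\label{eq:rigid}
(\bar g_Q-\bar g_{Q'})^2\leq o(1)\,\cE_u(g)/u_0^2 .
\end{equation}

\emph{Step 3: $u_0\gtrsim1$.} Let $Q_0$ attain the minimum $u_0$. Put $f=u+C\mu_{Q_0}$ and $g=f/u$. Then $f$ is a bounded positive potential and $f^\top Pf\lesssim1$. By Lemmas~\ref{lem:local}(c) and \ref{lem:ref}(iii), there is $\delta>0$ such that $C_{i,i+z}$ has average $\gtrsim1$ over $i,i+z\in Q_0$ whenever $K\leq|z|\leq\delta L$. As $C\geq0$, it follows that $M_{Q_0Q_0}\gtrsim1$. Thus $f\gtrsim1$ on a fixed fraction of $Q_0$.

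Applying \eqref{eq:bmo} with large $A$ gives first $\bar f_{Q_0}\gtrsim1$, and then $\bar g_{Q_0}\gtrsim1/u_0$. By \eqref{eq:gs} and \eqref{eq:rigid}, $\bar g_Q\gtrsim1/u_0$ for every $Q$. So $g\gtrsim1/u_0$ and $u\gtrsim u_0$ hold together on a quarter of every block. The last term of \eqref{eq:gs} now gives
\[
1\gtrsim f^\top Pf\geq n^{-1}\sum_ju_jg_j^2\gtrsim1/u_0 .
\]

\emph{Step 4: identification.} Let $Q,Q'$ be typical. Apply \eqref{eq:rigid} to $g=C\mu_Q/u$, and evaluate the medians using \eqref{eq:flat}. This gives $M_{QQ}/\bar u_Q=M_{QQ'}/\bar u_{Q'}+o(1)$. Exchanging $Q$ and $Q'$ and multiplying, we get $M_{QQ'}^2=M_{QQ}M_{Q'Q'}+o(1)$. Since $M_{QQ'}\geq0$, the proof is complete.
\end{proof}

For fixed $\alpha$ and $N$, Condition (H) follows from uniform continuity of the realizations. No distributional assumption is needed.

\begin{corollary}\label{cor:fixedN}
Let $d\geq3$, and fix $\alpha>0$ and $N\geq1$. For any continuous realizations, Theorem~\ref{thm:transient} holds with $\psi^2=\big(N^{-1}\sum_k(y^{(k)})^2-\kappa_d\alpha\big)_+$.
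\end{corollary}

\subsubsection{The critical window in the plane}

When $d=2$ and $\tau>0$, the resistance in Step~2 is no longer negligible, and we need its exact value.

\begin{theorem}\label{thm:plane}
Let $d=2$ and $\tau\in(0,\infty]$. Assume (H) with $s$ constant and with $\varepsilon$ bounded by a negative power of $n$. Then $\hat C\to(s-\tau)_+$ in $L^2$.
\end{theorem}

\begin{proof}
If $\alpha_\infty>0$, let $L=1$. Otherwise let $L=\lceil\alpha^{-8}\rceil$. In the second case $1/\alpha\lesssim\log n$, so $L^q$ is admissible for every fixed $q\geq1$.

\emph{Step 1: upper bound.} Let $\mu$ be a probability vector with entries $O(1/n)$, and let $u=C\mu$. Let $U$ be the supremum over $\delta>0$ of $\limsup_n\max u_i$, where the maximum is over sites at distance at least $\delta m$ from the boundary. Then $\limsup\mu^\top u\leq U$. Suppose $U>0$ and fix $\epsilon>0$. Along a subsequence there are a site $i$ and a radius $R\asymp m$ such that $u_i\geq U-\epsilon$, and $u\leq U+\epsilon$ on a disc of radius $2R$ about $i$ contained in $\cI$. Put
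\begin{equation}\label{eq:log}
g_j=\min\Big\{1,\ \frac{\log_+(R/|j-i|)}{\log(R/L)}\Big\}.
\end{equation}

We claim that $\frac12\sum|P_{jk}|(g_j-g_k)^2\leq1/\tau+o(1)$. If $\alpha_\infty>0$, the sum is $O(1/\log n)$ by Lemma~\ref{lem:sign}. Otherwise, Lemma~\ref{lem:ref}(iv) shows that the same sum for $P^\circ$ is $(1+o(1))/(\kappa_2\alpha\log n)$. On each square $Q$ of side $L$, Lemma~\ref{lem:local}(b), the bandwidth bound and Cauchy--Schwarz give
\[
\sum_{j\in Q}\sum_k|P_{jk}-P^\circ_{jk}||j-k|^2\lesssim L\alpha^{-3}=o(L^2/\alpha).
\]
So replacing $P^\circ$ by $P$ changes the sum by $o(1/(\alpha\log n))$, and the claim follows.

Use $C_{ii}\geq2f_i-f^\top Pf$ with $f=u(1+bg)$, for a constant $b>0$. Apply \eqref{eq:gs}, and note that $\mu^\top g\to0$. Letting $n\to\infty$ and then $\epsilon\to0$ gives
\[
s+\alpha_\infty\geq U+2bU-b^2U^2/\tau\qquad\text{for all }b>0 .
\]
Hence $\tau<\infty$, $\alpha_\infty=0$ and $U\leq s-\tau$. In all cases, $U\leq(s-\tau)_+$. It follows that
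\begin{equation}\label{eq:upper}
\avg_{i,j}\big(C_{ij}-(s-\tau)_+\big)_+\to0 .
\end{equation}
Indeed, otherwise some interior row would exceed $(s-\tau)_++\epsilon$ on a set $A$ with $|A|\geq\epsilon n$, and $\mu=\mu_A$ would contradict the bound on $U$. This proves the theorem if $\tau\geq s$. From now on $\tau<s$, so $\alpha\asymp1/\log n$.

\emph{Step 2: potentials are locally constant.} Reset $R=\lceil m/\log^3m\rceil$, and let $o$ be at distance at least $R$ from the boundary. In \eqref{eq:key}, let $\eta$ be the profile \eqref{eq:log} about $o$, with radii $10L$ and $(10L)^q$, $q\geq2$. Lemma~\ref{lem:local}(a) on squares of side $L$ gives $\cD(\eta)\lesssim1/(q\alpha\log L)+o(1)$, with a constant independent of $q$. For $|j-o|\leq10L$ we have $\|(C^\circ)^{1/2}(e_j-e_o)\|^2\lesssim\alpha\log L$. By \eqref{eq:entry}, $(C_{oj}-s)^2\lesssim1/q+o(1)$. Since $q$ is arbitrary, $C_{oj}\to s$ uniformly. By \eqref{eq:path}, every potential $f$ then satisfies
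\begin{equation}\label{eq:harnack}
f_j=(1+o(1))f_o\qquad\text{for }|j-o|\leq10L .
\end{equation}

\emph{Step 3: a nearly minimal site.} Let $u=C\mu_\cI$, so that $1/n\lesssim u\lesssim1$. For $1\leq k\leq\log^2m$, let $B_k$ be the square of sites at distance at least $5kR$ from the boundary. By the pigeonhole principle, $\min_{B_k}u\geq(1-o(1))\min_{B_{k+1}}u$ for some $k$. Put $B=B_k$, and let $i$ minimize $u$ on $B_{k+1}$. Then $|B|=(1-o(1))n$. Moreover $u\geq(1-o(1))u_i$ on $B$ and, by \eqref{eq:harnack}, within distance $L$ of $B$.

Let $Q_l$ be the square of half-side $l$ about $i$, and write $\nabla_ew$ for the increment of $w$ along a bond $e$. We claim that for every $w$,
\begin{equation}\label{eq:flow}
\Big|\avg_{Q_L}w-\avg_Bw\Big|\leq\sum_{e\subset B}F_e|\nabla_ew|,\quad\text{where}\quad F_e\lesssim\frac1{L+\mathrm{dist}(e,i)},\quad\sum_{e\subset B}\frac{F_e^2}{|P^\circ_e|}\leq\tau+o(1).
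\end{equation}
Let $\phi=C^\circ\mu_{Q_L}$, so that $P^\circ\phi=\mu_{Q_L}$. By Lemma~\ref{lem:ref}(iv) and convexity,
\[
|P^\circ_e\nabla_e\phi|\lesssim\frac1{L+\mathrm{dist}(e,i)},\qquad\sum_{e\subset Q_R}|P^\circ_e|(\nabla_e\phi)^2\leq(2\kappa_2+o(1))\,\alpha\log R\to\tau .
\]
Let $w_0=\avg_{Q_{3R}}w$. Let $\eta$ be an $O(1/R)$-Lipschitz cutoff equal to $1$ on $Q_R$ and $0$ outside $Q_{2R}$. Summation by parts gives $\avg_{Q_L}w-w_0=\sum_e|P^\circ_e|\nabla_e\phi\,\nabla_e(\eta(w-w_0))$. By the $L^1$ Poincar\'e inequality, the bonds not in $Q_R$ contribute $O(1/R)\sum_{e\subset Q_{3R}}|\nabla_ew|$. The same inequality on nested squares of doubling size, from $Q_{3R}$ to $B$, gives $|w_0-\avg_Bw|\lesssim\sum_{e\subset B}|\nabla_ew|/(R+\mathrm{dist}(e,i))$. So we may take
\[
F_e=|P^\circ_e\nabla_e\phi|\,1_{\{e\subset Q_R\}}+K/(R+\mathrm{dist}(e,i)).
\]
The second term has energy $O(\alpha\log(m/R))=o(1)$, which proves \eqref{eq:flow}.

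\emph{Step 4: avoiding bad bonds.} Call $e$ bad if $|P_e|<(1-\alpha)|P^\circ_e|$. By Lemma~\ref{lem:local}(b), a square of side $L$ contains at most $J=\lceil K\alpha^{-3}\rceil$ bad bonds. Call a site clean if the horizontal and vertical segments of half-length $10J$ centered at it contain no bad bond. Counting rows and columns shows that every $j\in B$ has a clean site $\pi(j)$ with $|\pi(j)-j|_\infty\leq J$. Take $\pi(j)=j$ if $j$ is clean. For each bond $\{j,k\}$, the row of $\pi(j)$ and the column of $\pi(k)$ join these two sites by $O(J)$ bonds that are not bad.

Let $g=Ce_i/u$. By \eqref{eq:gs}, $C_{ii}=E_1+E_2$, where $E_1=\cE_u(g)$ and $E_2=n^{-1}\sum_ju_jg_j^2$. Apply \eqref{eq:flow} to $w=g\circ\pi$. The bonds that are not bad and have clean ends contribute at most $\sqrt{(\tau+o(1))E_1}/u_i$, by Cauchy--Schwarz. There are $O(J^2)$ other bonds in each square of side $L$, and any bond lies on $O(J^2)$ of the joining paths. Summing over these other bonds,
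\[
\sum F_e^2\lesssim J^2L^{-2}\log m,\qquad\sum(\nabla_ew)^2\lesssim J^3\alpha E_1/u_i^2 .
\]
They contribute $o(1)/u_i$, because $J^5/L^2\to0$. By \eqref{eq:harnack}, $\avg_{Q_L}w=(1+o(1))C_{ii}/u_i$ and $\avg_Bw\leq(1+o(1))\sqrt{E_2/u_i}$. Multiplying \eqref{eq:flow} by $u_i$, we obtain
\[
C_{ii}\leq\sqrt{\tau E_1}+\sqrt{u_iE_2}+o(1)\leq\sqrt{(\tau+u_i)C_{ii}}+o(1).
\]
Hence $u_i\geq s-\tau-o(1)$, and so $\avg_{j,k}C_{jk}=\avg_ju_j\geq s-\tau-o(1)$. Together with \eqref{eq:upper} and the boundedness of the entries, this completes the proof.
\end{proof}

\subsection{The fitted hyperparameters}\label{sec:hyper}

\begin{theorem}\label{thm:main}
Let $r$ be the squared exponential correlation function, or a Mat\'ern correlation function with smoothness $\nu>1$. Let $n,N\to\infty$ and $\alpha\to\alpha_\infty<\infty$. The following limits hold in probability.
\begin{enumerate}
\item[(i)] If $\alpha n^{1/d}\to0$, then $\hat C$ converges uniformly to the true covariance, and $\hat\bth\to\bth^*$.
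\item[(ii)] Suppose that $\alpha n^{1/d}\to\infty$, $\liminf N\alpha^2>0$, and the limit $\tau\in[0,\infty]$ in \eqref{eq:tau} exists. Then
\[
n^{-2}\sum_{i,j}\big(\hat C_{ij}-(\theta_v^*-\tau)_+\big)^2\to0 .
\]
If $\tau<\theta_v^*$, then $\hat\theta_\rho\to\infty$, $\hat\theta_v\to\theta_v^*-\tau$ and $\hat\theta_0\to\tau+\alpha_\infty$. If $\tau\geq\theta_v^*$, then $\hat\theta_v\,r(h/\hat\theta_\rho)\to0$ for every $h>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
The field has $C^1$ sample paths, $\mathbb E\|\nabla y\|_\infty^2<\infty$, and $y$ and $\nabla y$ are H\"older continuous in every $L^p$, with a common exponent. By Rosenthal's inequality and Kolmogorov's criterion, the sample means of $y(\bx)y(\bx')$ and of $y\nabla y$ are uniformly within $O_P(N^{-1/2})$ of their expectations. With \eqref{eq:kkt}, this proves the claim about $\hat C$ in (i).

The expectation of $y\nabla y$ is zero. For $|i-j|=1$ we thus have, uniformly, $|S_{ii}-S_{jj}|=O_P(m^{-1}N^{-1/2})$ and $\Gamma_{ij}=O_P(m^{-2})$. In case (ii) this gives $\varepsilon=O_P(1/(\alpha m))$. Passing to almost surely convergent subsequences, (H) holds with $s\equiv\theta_v^*$, and $\varepsilon\leq n^{-1/4}$ if $d=2$ and $\tau>0$. Theorems~\ref{thm:transient} and \ref{thm:plane} then give the limit of $\hat C$.

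In both cases the limit has the form $c_\infty(|\bx-\bx'|)$ and belongs to the family in \eqref{eq:stage2}. So the minimum in \eqref{eq:stage2} is $o(n^2)$. Therefore $\hat c(h)\triangleq\hat\theta_vr(h/\hat\theta_\rho)$ converges to $c_\infty$ in mean square over the pairwise distances. The function $\hat c$ is nonincreasing, $c_\infty$ is continuous, and each subinterval of $(0,\sqrt d)$ contains a positive fraction of the distances. Hence $\hat c(h)\to c_\infty(h)$ for $0<h<\sqrt d$. This settles the case $\tau\geq\theta_v^*$.

The ratio $r(2t)/r(t)$ is continuous and lies in $(0,1)$. It tends to $1$ as $t\to0$ and to $0$ as $t\to\infty$. In case (ii) with $\tau<\theta_v^*$ we have $\hat c(1)/\hat c(1/2)\to1$, which forces $\hat\theta_\rho\to\infty$, and then $\hat\theta_v\to\theta_v^*-\tau$. In case (i) the ratio has a limit in $(0,1)$, so $(\hat\theta_\rho,\hat\theta_v)$ stays in a compact subset of $(0,\infty)^2$. Any limit point reproduces $c_\infty$ on $(0,\sqrt d)$, and hence equals $(\theta_\rho^*,\theta_v^*)$. Finally, $\hat\theta_0=(n^{-1}\Tr\hat C-\hat\theta_v)_+$ and $\hat C_{ii}=S_{ii}+\alpha$ give the limits of $\hat\theta_0$.
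\end{proof}

\section{Consequences for the choice of the penalty}\label{sec:penalty}

Both the theory and the experiments in \cite{SPS} use a penalty of order $\sqrt{\log n/N}$. Applying Theorem~\ref{thm:main} along subsequences gives the sample size that this choice requires.

\begin{corollary}\label{cor:N}
Let $r$ be as in Theorem~\ref{thm:main}, $N\gtrsim\log n$, and $\alpha=c\sqrt{\log n/N}$ for a constant $c>0$. SPS is consistent if $N/(n^{2/d}\log n)\to\infty$, and it is not consistent if $N/(n^{2/d}\log n)\to0$.
\end{corollary}

Let $N_1=(c\kappa_d/\theta_v^*)^2\log n$ if $d\geq3$, and $N_1=(c\kappa_2/\theta_v^*)^2\log^3n$ if $d=2$. Then $\tau/\theta_v^*=\lim\sqrt{N_1/N}$, which gives Table~\ref{tbl}. Numerically, $\kappa_3\approx2.03$, and a coarse quadrature gives $\kappa_2\approx0.56$.

\begin{table}[h]
\centering\small
\begin{tabular}{lll}
\toprule
Number of realizations & Limit of $\hat C$ & STAGE-II reports\\
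\midrule
$\lim N/N_1\leq1$ & $0$ & no spatial correlation\\
$\lim N/N_1\in(1,\infty]$ and $N\ll n^{2/d}\log n$ & $\theta_v^*\big(1-\lim\sqrt{N_1/N}\big)$ & infinite range\\
$N\gg n^{2/d}\log n$ & true covariance & true parameters\\
\bottomrule
\end{tabular}
\caption{The three phases of SPS in the setting of Corollary~\ref{cor:N}.}\label{tbl}
\end{table}

This failure differs from the known impossibility of estimating the Mat\'ern range from one realization when $d\leq3$ \cite{Zhang}. Here $N\to\infty$, and STAGE-II applied directly to $S$ is consistent. The cause is the normalization of the weights by the smallest distance. The proof of Theorem~\ref{thm:main}(i) shows that bounded weights give consistency whenever $\alpha\to0$ and $N\to\infty$. This covers the unnormalized distances that appear in the pseudocode of \cite{SPS} and in \cite{GSPS}. Our results are asymptotic, and they do not contradict the experiments in \cite{SPS}, which use $c=10^{-3}$ and segments of about $1000$ locations or fewer.

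\section{Conclusions and further research}\label{sec:conclusions}

On a dense grid, once $\alpha n^{1/d}\to\infty$, the distance-weighted penalty replaces the correlation structure of the data by that of a lattice Markov field. Only the variance of the data survives, and a random walk determines how much of it reappears as long-range covariance.

Three questions remain open.
\textbf{a)} We have not determined the limit when $\alpha n^{1/d}$ tends to a positive constant.
\textbf{b)} Corollary~\ref{cor:fixedN} does not cover points in different components of $\{\psi>0\}$. We expect their fitted covariance to vanish when the components are separated.
\textbf{c)} Our proofs use a grid and a zero nugget. Irregular designs would require a replacement for the explicit reference solution.

\section{Appendix}

Whenever $C^\circ=s_0+\alpha-2\alpha a$ for a function $a$, the slack is $\Delta(z)=\alpha(1+|z|-2a(z))$. The main task is to verify
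\begin{equation}\label{eq:feas}
a(z)\leq(1+|z|)/2\quad\text{for }z\neq0,\qquad\text{with equality on bonds.}
\end{equation}

\subsection{Proof of Lemma~\ref{lem:ref} for $d\geq3$}

Let $\Pi$ be the transition matrix of simple random walk, with symbol $\varphi=d^{-1}\sum_k\cos\xi_k$. For $t\in[0,1]$, let $W(z)=\sum_{l\geq0}t^l\Pi^l(0,z)$ and $H=W/W(0)$. Then $H(z)$ is the generating function of the hitting time of $z$. As $t$ goes from $0$ to $1$, $H(e_1)$ increases continuously from $0$ to $p_d$. Choose $t$ so that
\[
H(e_1)=q\triangleq\min\{p_d,\ (s_0-\alpha)_+/(s_0+\alpha)\},
\]
and set
\[
C^\circ=v+(s_0+\alpha-v)H,\qquad P^\circ=\frac{W(0)}{s_0+\alpha-v}\,(I-t\Pi).
\]
We have $s_0+\alpha-v\asymp\alpha$. If $v>0$, then $t=1$ and $s_0+\alpha-v=2\alpha/(1-p_d)$. Also $(1-\varphi)/2\leq1-t\varphi\leq2$, and $H(z)$ is at most the probability of hitting $z$, which tends to $0$. These facts give $P^\circ C^\circ=I$, (i) and (iii).

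If $s_0\leq\alpha$, both matrices are diagonal and (ii) is immediate. Otherwise $C^\circ=s_0+\alpha-2\alpha a$, where $a=(1-H)/(1-q)$ is bounded and $a(e_1)=1$. By Jensen's inequality, $1/(1-p_d)=\fprod{1/(1-\varphi)}$ decreases with $d$, so $q\leq p_3<0.341$. For $|z|\geq\sqrt5$, \eqref{eq:feas} follows from $a<1.52$. The strong Markov property gives $H(z)\geq q^{|z|_1}$, so for $|z|=2$ we have $a(z)\leq1+q+q^2+q^3<1.5$.

Two cases remain. If $z_k\geq z_l$, reflecting paths in the hyperplane that bisects $z$ and $z+e_k-e_l$ shows that $a(z)\leq a(z+e_k-e_l)$. Moreover, $a\geq\Pi a$ away from the origin. Write $a_2=a(e_1+e_2)$ and $a_3=a(e_1+e_2+e_3)$. Using these two facts at $e_1$ and at $e_1+e_2$ gives
\[
2d\geq(2d-1)a_2,\qquad 2d\,a_2\geq2+(2d-2)a_3 .
\]
Hence $a_2\leq1.2<(1+\sqrt2)/2$ and $a_3\leq1.3<(1+\sqrt3)/2$. This proves \eqref{eq:feas} and (ii). \qed

\subsection{Proof of Lemma~\ref{lem:ref} for $d=2$}

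The potential kernel of simple random walk is $a_0(z)=2\fprod{(1-\cos z\cdot\xi)/(\chi_1+\chi_2)}$. It increases in each $|z_k|$, because the continuous-time transition kernel is a product of symmetric unimodal factors. By \cite[Section~15]{Spitzer},
\[
a_0(2,0)=4-\frac8\pi,\qquad a_0(2,1)=\frac8\pi-1,\qquad a_0(l,l)=\frac4\pi\sum_{k=1}^l\frac1{2k-1}.
\]
These values imply
\begin{equation}\label{eq:a0}
a_0(z)\leq4-8/\pi+(|z|-2)/2\qquad\text{for }|z|\geq2 .
\end{equation}
The case $|z|_\infty=2$ is direct. For $|z|_\infty=l\geq3$, use $a_0(z)\leq a_0(l,l)$, the inequality $92/(15\pi)<9/2-8/\pi$, and the fact that later increments of $a_0(l,l)$ are less than $1/2$.

We have $0\leq\zeta\leq1$, and $a_0(1,1)=4/\pi$ gives $\fprod\zeta=1-2/\pi$. The function
\[
(1-\sigma\beta)\fprod{\frac{\zeta-\beta}{1-\sigma\zeta}}=1-\frac2\pi-\beta+\sigma\fprod{\frac{(\zeta-\beta)^2}{1-\sigma\zeta}}
\]
is strictly increasing in $\sigma$, and at $\sigma=0$ it lies in $(-0.034,0)$. Where $\min_k|\xi_k|\geq2\pi/3$, a set of measure $1/9$, we have $\zeta\geq3/4$. Where $\min_k|\xi_k|\leq\pi/6$, a set of measure $11/36$, we have $\zeta\leq1-\sqrt3/2$. At $\sigma=0.7$ these sets contribute more than $0.029$ and $0.021$ to the last average, so the function is positive there. Hence the root $\sigma$ exists, is unique, and lies in $(0,0.7)$. At the root,
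\[
\fprod{\frac1{1-\sigma\zeta}}=\frac1{1-\sigma\beta},\qquad\fprod{\frac\zeta{1-\sigma\zeta}}=\frac\beta{1-\sigma\beta}.
\]

Let $P^\circ$ have the symbol
\[
\omega=\frac{(\chi_1+\chi_2)(1-\sigma\zeta)}{4\alpha(1-\sigma\beta)}=\frac{(1-\sigma)(\chi_1+\chi_2)+\sigma(1-\cos\xi_1\cos\xi_2)}{2\pi\kappa_2\alpha},
\]
and define $C^\circ$ by the formula in (i). Then $P^\circ C^\circ=I$ and (i) hold, and
\[
a(z)=2(1-\sigma\beta)\fprod{\frac{1-\cos z\cdot\xi}{(\chi_1+\chi_2)(1-\sigma\zeta)}}.
\]
The two identities above give $a(1,0)=1$ and $a(1,1)=2(1-\beta)=(1+\sqrt2)/2$. Since $\zeta\leq(\chi_1+\chi_2)/4$,
\[
\frac1{(\chi_1+\chi_2)(1-\sigma\zeta)}\leq\frac1{\chi_1+\chi_2}+\frac\sigma4\Big(1+\frac{\sigma\zeta}{1-\sigma\zeta}\Big),
\]
and therefore $a(z)\leq(1-\sigma\beta)a_0(z)+\sigma(1+\sigma\beta)/2$. For $z=(2,0)$ the right side is convex in $\sigma$, and it is less than $1.498$ at both $\sigma=0$ and $\sigma=0.7$. Together with \eqref{eq:a0}, this proves \eqref{eq:feas}.

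An irreducible, symmetric, finite-range planar walk with covariance $\gamma I$ has potential kernel $(\pi\gamma)^{-1}\log|z|+\mathrm{const}+O(|z|^{-2})$ \cite[Theorem~4.4.4]{LL}. Here this gives $a(z)=\kappa_2\log|z|+\mathrm{const}+O(|z|^{-2})$. This proves (iv), completes (ii), and gives $C^\circ_{ij}=s_0+o(1)$ in (iii).

For the matrix inequality, let $\omega_R^{-1}$ equal $1/\omega$ on $\{|\xi|>R^{-3}\}$ and $0$ elsewhere. For $|z|\lesssim R$,
\[
C^\circ(z)=\big(s_0+\alpha-\fprod{\omega_R^{-1}}\big)+\fprod{\omega_R^{-1}\cos z\cdot\xi}+O(\alpha R^{-4}).
\]
The first term is a constant equal to $s_0-O(\alpha\log R)\geq s_0/2$. For $w$ supported on a square of side $R$, the quadratic form of the second term is $\gtrsim\alpha(\|w\|_2^2-R^{-6}\|w\|_1^2)\gtrsim\alpha\|w\|_2^2$. The third term has operator norm $O(\alpha R^{-2})$. This proves (iii). \qed

\end{document}
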